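\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HMP}{\mathcal{HMP}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\begin{document}

\title{\Large Matrix Completion from $O(n)$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be an $n\times n$ matrix whose rank $k$, incoherence parameter $\mu_0$ and condition number are bounded. Gamarnik, Li and Zhang \cite{GLZ} showed that $O(n\log^2(1/\epsilon))$ entries determine $M$ up to relative Frobenius error $\epsilon$. Each of these entries is a real number, although the answer can be written down in $O(n\log(1/\epsilon))$ bits.

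We ask how many entries are needed if only one bit of each is read, and all the bits must be specified before any data is seen. Earlier one-bit guarantees are polynomial in $1/\epsilon$. We show that under uniform sampling the answer is $(6+o(1))\mu_0kn\log(1/\epsilon)$, as first $n\to\infty$ and then $\epsilon\to0$. This is asymptotically at most three times the number needed by any method that sees the sampled entries exactly. The same number of bits suffices on random regular graphs, and no sampling pattern can bring the constant $6\mu_0k$ below $6(\mu_0k-1)$.

Each bit is a random parity of the leading digits of a shifted entry. The decoder computes one sparse singular value decomposition and then runs in time $n\epsilon^{-o(1)}$. The Brascamp--Lieb inequality is used to control the rows with ill-conditioned samples, which determine the constant.
\end{abstract}

\section{Introduction}

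We study the approximate reconstruction of an unknown $n\times n$ matrix $M$ of rank $k$ from a set $\Omega$ of its entries. The goal is an \emph{$\epsilon$-approximation}, that is, a matrix $\hat M$ with $\|M-\hat M\|_F\le\epsilon\|M\|_F$. Throughout, the rank, the condition number and the incoherence parameter $\mu_0$ stay bounded as $n$ grows.

Exact recovery from uniformly sampled entries takes order $\mu_0kn\log n$ samples. The lower bound is due to Cand\`es and Tao \cite{CT}, and it was recently matched by Hariri \cite{Har1,Har2} and by Yan et al.\ \cite{Yan}. For approximate recovery $O(n)$ samples suffice \cite{KMO}. Gamarnik, Li and Zhang \cite{GLZ} showed that the dependence on $\epsilon$ can be polylogarithmic. Their thresholded alternating minimization algorithm uses $O(n\log^2(1/\epsilon))$ entries, placed on a union of random regular graphs.

This count is close to the number of \emph{bits} needed to describe an $\epsilon$-approximation, which is of order $n\log(1/\epsilon)$. It suggests the following question. \emph{Does one bit of each sampled entry suffice, and if so, how many additional samples does the restriction cost?} We keep the sampling non-adaptive, as it is in \cite{GLZ}. Each bit is a function of a single entry, and the function is fixed in advance.

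One-bit matrix completion was introduced by Davenport et al.\ \cite{DPBW}. In that work and its successors the bit compares the entry with a random threshold, which represents either noise or a dither. Cai and Zhou \cite{CZ} need $O(n/\epsilon^4)$ samples. The bounds in \cite{KLMS,CWNW} give $n/\epsilon^2$ up to logarithmic factors; see also \cite{EYS} for noiseless dithered samples. Exponentially small error from quantized data is known for dense random measurements. It has been obtained with adaptive thresholds \cite{BFNPW,FL} and, closest to the present paper, with the non-monotone quantizers of Boufounos \cite{Bou12,Bou11}. A dense measurement depends on the whole signal, whereas here every row has only boundedly many samples. We know of no earlier non-adaptive one-bit completion scheme whose cost is subpolynomial in $1/\epsilon$.

We show that $(6+o(1))\mu_0kn\log(1/\epsilon)$ one-bit samples suffice, both on random regular graphs and under uniform sampling. For small $\epsilon$ this is fewer bits than \cite{GLZ} uses real numbers under the standard incoherence assumption. The constant is optimal under uniform sampling. Among all sampling patterns it is optimal up to a factor $1-1/(\mu_0k)$. Table \ref{tab} gives a comparison. The choice of quantizer matters: thresholds need order $n/\epsilon$ samples, and reading one binary digit of each entry needs order $n\log^2(1/\epsilon)$.

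\begin{table}[ht]
\centering
\caption{Samples sufficient for an $\epsilon$-approximation when $k$, $\mu_0$ and the condition number are bounded. The earlier one-bit results allow noise, while this paper is noiseless and designs its quantizers.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|cc}
\hline
Methods & Data per sample & Sample complexity\\
\hline\hline
\cite{Har1,Har2,Yan} & exact entry & $O(n\log n)$, exact recovery\\
\cite{GLZ} & exact entry & $O(n\log^2(1/\epsilon))$\\
\cite{CZ} & one bit & $O(n/\epsilon^4)$\\
\cite{KLMS,CWNW} & one bit & $O(n\,\mathrm{polylog}(n)/\epsilon^2)$\\
This paper & one bit & $(6+o(1))\,\mu_0kn\log(1/\epsilon)$\\
\hline
\end{tabular}
\end{table}

There are two difficulties. First, a bit that concerns the fine digits of $M_{ij}$ can be used for row $i$ only if column $j$ is already known to that precision, and conversely. We resolve this with small, changing sets of rows and columns, called leaders, which gain precision ahead of the others at negligible cost. Second, at bounded degree a positive fraction of the rows may have ill-conditioned Gramian matrices. These are the rows that \cite{GLZ} treats by thresholding singular values. To find the constant we need their contribution to the error with the correct exponent. We obtain it from the geometric Brascamp--Lieb inequality, with the leverage scores of $M$ as weights.

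Several ingredients are borrowed. Hashing a quantized value is the random binning of Wyner and Ziv \cite{WZ}, and coarse-to-fine decoding of non-monotone quantizers appears in \cite{Bou11}. A spectral start followed by alternating updates on fresh samples is the framework of \cite{JNS,GLZ}. Messages on directed edges were used for matrix completion in \cite{GM}, and their analysis on a tree is density evolution \cite{RU}. Our last step is a form of stack decoding \cite{Jel}. The problem faced by one row of a rank-one matrix is a case of the modulation--estimation problem studied by Merhav \cite{Mer}. His coding scheme corresponds to the constant $6$, and his channel-coding converse would give $4$. We prove the sharper scalar converse that we need in Appendix \ref{ap:scalar}.

Section \ref{sec:model} defines the model. Section \ref{sec:main} describes the algorithm and states the results. The upper bound is proved in Section \ref{sec:analysis} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:open} lists some open questions.

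We end with notation. Logarithms are natural, $[n]=\{1,\dots,n\}$, $|x|$ is the Euclidean norm and $\|A\|_2$ is the spectral norm. The term w.h.p.\ refers to $n\to\infty$ with all other parameters fixed. From now on $o(1)$ also refers to $n\to\infty$, and $o_\epsilon(1)$ refers to $\epsilon\to0$. The letters $C,c$ denote positive constants that depend only on $k$, $\mu_0$ and the bound $\kappa$ on the condition number. They may change from line to line.

\section{Problem Formulation and Assumptions}\label{sec:model}

Fix an integer $k\ge1$ and constants $\mu_0>1$ and $\kappa>1$, and put
\[
p=\frac1{\mu_0k}.
\]
Let $\mathcal M_n$ be the set of $n\times n$ matrices of rank $k$ whose singular value decomposition (SVD) $M=U^*\Sigma^*(V^*)^T$ satisfies the following.
\begin{itemize}
\item \textbf{Incoherence.} Every row of $U^*$ and of $V^*$ has squared norm at most $\mu_0k/n$.
\item \textbf{Scale.} The nonzero singular values lie in $[n,\kappa n]$.
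\end{itemize}
The first condition is Assumption 1 of \cite{GLZ}. The second bounds the condition number and fixes the units, which cannot be learned from finitely many bits.

\begin{definition}
A \emph{one-bit scheme} consists, for each $n$, of a set $\Omega\subseteq[n]^2$, measurable quantizers $Q_{ij}:\R\to\{-1,1\}$ for $i,j\in[n]$, and a decoder. These are drawn jointly at random from a law that does not depend on $M$. The decoder maps the bits $b_{ij}=Q_{ij}(M_{ij})$, $(i,j)\in\Omega$, to a matrix $\hat M$. The \emph{degree} of the scheme is $\limsup_n\E|\Omega|/n$. The scheme is \emph{$\epsilon$-accurate} if
\[
\inf_{M\in\mathcal M_n}\PP\big(\|M-\hat M\|_F\le\epsilon\|M\|_F\big)\to1 .
\]
A scheme of degree $d$ is \emph{uniform} if each entry belongs to $\Omega$ with the same probability $(d+o(1))/n$, independently of the other entries and of the quantizers.
\end{definition}

We regard an index set as a bipartite graph on the rows and columns. A \emph{random graph of degree $d$} means either a uniformly random bipartite $d$-regular graph, or a bipartite \ER\ graph with edge probability $d/n$. For large fixed $d$, both models have the following properties.
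\begin{itemize}
\item[$P1$] Delete all edges at vertices of degree more than $2d$. Let $G_0$ be the biadjacency matrix of what remains, and let $J$ be the all-ones matrix. Then w.h.p.\ $\|G_0-\frac dnJ\|_2\le C\sqrt d$.
\item[$P2$] Let $\mathbb T$ be a random rooted tree whose levels alternate between rows and columns, and whose vertices carry independent uniform indices in $[n]$. In the regular model the root has $d$ children and every other vertex has $d-1$. In the \ER\ model the numbers of children are independent Poisson$(d)$ variables. For any fixed radius, the indexed neighborhoods of two independent uniform rows (or columns) are within total variation distance $o(1)$ of two independent copies of $\mathbb T$, truncated at that radius.
\end{itemize}
For $P1$ see \cite[Corollary 1.6]{Puder} and \cite{FO,LLV}. Property $P2$ is standard. In the regular model it holds because short cycles are rare and the law is invariant under relabeling. In the \ER\ model it follows from breadth-first exploration.

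\section{Main Results}\label{sec:main}

We first describe the quantizers. A \emph{hash quantizer of resolution $\Delta$} is specified by a uniform shift $\tau\in[0,1]$ and a random set of digit positions, each included independently with probability $1/2$. To evaluate $Q(z)$, write the integer $\lfloor z/\Delta+\tau\rfloor$ in binary, with a sign digit, and return the parity of the selected digits as $\pm1$. Distinct integers have the same parity with probability $1/2$. Hence
\begin{equation}\label{eq:kernel}
\E[Q(z)Q(z')]=\Big(1-\frac{|z-z'|}{\Delta}\Big)_+,\qquad
\PP\big(Q(z)\ne Q(z')\big)=\frac12\min\Big\{1,\frac{|z-z'|}\Delta\Big\}.
\end{equation}

Let $d$ be a large integer and set
\begin{gather*}
\omega=d^{-1/24},\qquad d_0=\lceil\sqrt d\,\rceil,\qquad w=\lceil d^{1/4}\rceil,\qquad W=w^2,\qquad g=\frac{pd}{6W},\qquad T=\lceil 2g\rceil,\\
\delta_a=\omega e^{-ag},\qquad \Delta_a=\delta_ae^{-g/5}\qquad(0\le a\le W).
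\end{gather*}
Thus $g$ is of order $\sqrt d$. The algorithm has $W$ \emph{stages}, and stage $a$ aims at accuracy $\delta_a$. Let $L=2\sqrt{\kappa/p}$ and $\B=[-L,L]^k$, and let $\Pi$ be the Euclidean projection onto $\B$. Divide $\B$ into dyadic subcubes with side in $(\omega\Delta_a/2,\omega\Delta_a]$, and let $\Gamma_a$ be the set of their centers.

Every row and column receives an independent uniform \emph{type} in $\mathbb Z/w\mathbb Z$. Write $a=(l-1)w+s$ with $l,s\in[w]$. We say that stage $a$ lies in \emph{epoch} $l$. Its \emph{leaders} are the rows of type $s$ and the columns of type $s+l$. Every vertex is a leader exactly once in each epoch, and a given row and column are leaders together in exactly one stage.

We sample $\Omega=\Omega_0\cup\Omega_1$, where $\Omega_0$ and $\Omega_1$ are independent random graphs of degrees $d_0$ and $d$ from the same model. On each edge of $\Omega_0$ we use $Q(z)=\mathrm{sign}(z-\tau)$ with an independent uniform $\tau\in[-L^2,L^2]$. Each edge $e$ of $\Omega_1$ receives an independent \emph{mark}, as follows.
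\begin{itemize}
\item With probability $\omega^3$ it is a \emph{refining edge}, and it chooses a uniform step $t\in[2T]$. It belongs to the stage $a$ in which both its endpoints are leaders. Its resolution is $2^{1-\lceil t/2\rceil}\delta_{a-1}\log d$.
\item Otherwise it is a \emph{decoding edge}. It chooses a uniform epoch and a uniform endpoint, called its \emph{source}. It belongs to the stage $a$ of that epoch in which its source is a leader. Its resolution is $\Delta_a$.
\end{itemize}
The edge uses an independent hash quantizer $Q_e$ of that resolution, and its bit is denoted by $b_e$. If an entry lies in both graphs, we read only the bit for $\Omega_0$ and set $b_e=1$. The scheme has degree $d+d_0$. In the \ER\ model it is uniform, since the role of an entry (in $\Omega_0$, in $\Omega_1$ or in both), its mark and its quantizer can be drawn for all $n^2$ entries before $\Omega$ is drawn.

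For every edge $(i,j)\in\Omega_1$ the algorithm keeps two \emph{messages} $x_{i\to j},y_{j\to i}\in\B$. They estimate the factor vectors of row $i$ and column $j$. We give the rules for rows; the rules for columns are symmetric. For an edge $e=(i,j')$ write $y_e=y_{j'\to i}$. For a set $E$ of edges at $i$, the number of mismatches of a candidate $x$ is
\[
D_E(x)=\#\{e\in E:\ Q_e(x\cdot y_e)\ne b_e\}.
\]
Ties are broken by a fixed order on the candidates.

\medskip
\noindent\textbf{Hashed Message Passing algorithm ($\HMP$)}

\smallskip
\noindent\textbf{Initialize.} Trim $\Omega_0$ as in $P1$. Let $A_{ij}=nL^2b_{ij}/d_0$ on the remaining edges, and $A_{ij}=0$ elsewhere. Let $\hat U\hat\Sigma\hat V^T$ be the rank-$k$ truncated SVD of $A$, and put $S=\hat\Sigma/n$. Every message out of row $i$ starts at the $i$-th row of $\hat U\hat\Sigma^{1/2}$, projected onto $\B$. Columns use $\hat V\hat\Sigma^{1/2}$.

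\smallskip
\noindent\textbf{Loop.} For $a=1,\dots,W$ do the following.
\begin{enumerate}
\item \emph{Refinement.} For $t=1,\dots,2T$, update the messages out of the row leaders if $t$ is odd, and those out of the column leaders if $t$ is even. To update $x=x_{i\to j}$, let $E$ be the set of refining edges of stage $a$ and step $t$ at $i$, other than $(i,j)$. Let $\Delta$ be their resolution. If $E\neq\emptyset$, set
\begin{equation}\label{eq:refine}
x\leftarrow\Pi\Big(x+\frac{S^{-1}}{|E|}\sum_{e\in E}r_ey_e\Big),\qquad
r_e=\frac{\Delta b_e}{2}\Big[Q_e\Big(x\cdot y_e+\frac\Delta2\Big)-Q_e\Big(x\cdot y_e-\frac\Delta2\Big)\Big].
\end{equation}
\item \emph{Decoding.} Update all messages simultaneously. To update $x=x_{i\to j}$, let $E$ be the set of decoding edges of stage $a$ at $i$, other than $(i,j)$, whose source is not $i$. Replace $x$ by a minimizer of $D_E$ over $\{x'\in\Gamma_a:|x'-x|\le\delta_{a-1}\log d\}$.
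\end{enumerate}

\noindent\textbf{Output.} For each row $i$, let $E_l$ be the set of all decoding edges of epoch $l$ at $i$. The nested cubes of $\Gamma_w,\Gamma_{2w},\dots,\Gamma_{(w-1)w}$ form a search tree with root $\B$. For a node $x\in\Gamma_{mw}$ and $l\le m$, let $x^{(l)}$ be its ancestor in $\Gamma_{lw}$, with $x^{(m)}=x$. Define
\[
\mathrm{cost}(x)=\sum_{l=1}^mD_{E_l}(x^{(l)}).
\]
Starting from the root, repeatedly expand an unexpanded node of least cost, and stop when that node is a leaf $\hat x_i$. Compute $\hat y_j$ for each column in the same way. Return $\hat M_{ij}=\hat x_i\cdot\hat y_j$ in factored form.

\medskip
The idea is as follows. By \eqref{eq:kernel}, $r_e$ is an unbiased estimate of the residual on $e$ whenever that residual is small. Refinement is therefore an approximate alternating least squares step. It is wasteful, but it involves only the leaders, so it needs a vanishing fraction of the samples. Decoding passes the precision of the leaders to the other vertices. A small fraction of the vertices fall behind during the loop, and the output step decodes every vertex afresh.

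The constant can be predicted by a count. An error in one direction may be visible in only a fraction $p$ of the columns, and each sample in such a column detects it with probability $1/2$. There are about $1/\epsilon$ candidates along that direction, and we can afford a large error in a fraction $\epsilon^2$ of the rows. Solving $\epsilon^{-1}e^{-pd/2}=\epsilon^2$ gives $d=6p^{-1}\log(1/\epsilon)$. Our first result shows that the algorithm attains this value for every rank.

\begin{theorem}\label{thm:upper}
There is a constant $C=C(k,\mu_0,\kappa)$ such that the following holds for every $d\ge C$, in both graph models and uniformly over $M\in\mathcal M_n$. W.h.p.\ the output of $\HMP$ satisfies
\[
\|M-\hat M\|_F\le\exp\Big(-\frac{d}{6\mu_0k}+Cd^{47/48}\Big)\|M\|_F .
\]
Apart from the initial SVD, w.h.p.\ the algorithm uses at most $n\exp(Cd^{47/48})$ arithmetic operations.
\end{theorem}

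Our second result places no restriction on the running time of the decoder.

\begin{theorem}\label{thm:lower}
Let $\lambda=p$ for uniform schemes, and $\lambda=\log\frac1{1-p}$ for arbitrary schemes.
\begin{enumerate}[(a)]
\item Every $\epsilon$-accurate one-bit scheme has degree at least $(6-o_\epsilon(1))\lambda^{-1}\log(1/\epsilon)$.
\item If the decoder receives the sampled entries exactly, the degree must still be at least $(2-o_\epsilon(1))\lambda^{-1}\log(1/\epsilon)$.
\item Let $\epsilon$ be small. If every quantizer is a threshold $\mathrm{sign}(z-\tau_{ij})$, the degree is at least $c/\epsilon$. If every quantizer is a binary digit $(-1)^{\lfloor 2^{t_{ij}}z\rfloor}$ with $t_{ij}\in\mathbb Z$, the degree is at least $c\log^2(1/\epsilon)$.
\end{enumerate}
\end{theorem}

Since $\log\frac1{1-p}\le\frac p{1-p}$, the two theorems give the following.

\begin{corollary}
The infimum of the degrees of $\epsilon$-accurate uniform one-bit schemes is
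\[
(6+o_\epsilon(1))\,\mu_0k\log(1/\epsilon).
\]
The infimum over all one-bit schemes, divided by $\log(1/\epsilon)$, lies between $6(\mu_0k-1)-o_\epsilon(1)$ and $6\mu_0k+o_\epsilon(1)$.
\end{corollary}

The condition number does not enter the leading term. At this degree the cost of $\HMP$ is $n\epsilon^{-o_\epsilon(1)}$ operations, plus one rank-$k$ SVD of a matrix with $O(n)$ nonzero entries, as in the initialization of \cite{GLZ}. The operation count is linear in $n$, but its dependence on $\epsilon$ is worse than the $\log^2(1/\epsilon)$ of \cite{GLZ}. The results are asymptotic, and we have not optimized the exponent $47/48$.

\section{Analysis of the $\HMP$ algorithm}\label{sec:analysis}

Throughout this section $d$ is large in terms of $k$, $\mu_0$ and $\kappa$.

\subsection{Initialization}

A \emph{factorization} of $M$ is a family $u_i,v_j\in\R^k$ with $M_{ij}=u_i\cdot v_j$. Put $S_U=\frac1n\sum_iu_iu_i^T$ and $S_V=\frac1n\sum_jv_jv_j^T$. For every factorization, incoherence says that
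\begin{equation}\label{eq:lev}
u_i^TS_U^{-1}u_i\le1/p,\qquad v_j^TS_V^{-1}v_j\le1/p .
\end{equation}

\begin{lemma}\label{lem:init}
W.h.p.\ $|\Omega_0|\le2d_0n$, the eigenvalues of $S$ lie in $[1-C\omega^2,\kappa+C\omega^2]$, and there is a factorization with the following two properties. First, $\|S_U-S\|_2$ and $\|S_V-S\|_2$ are at most $C\omega^2$. Second, the initial messages of all but $C\omega^2n$ vertices are within $\delta_0=\omega$ of their factor vectors.
\end{lemma}

The proof is in Appendix \ref{ap:init}. From now on we condition on $\Omega_0$ and its bits, and assume the conclusion of the lemma. The matrix $S$ and the initial messages are then deterministic.

Call a factorization \emph{admissible} if $\|S_U-S\|_2$ and $\|S_V-S\|_2$ are at most $\sqrt\omega$. In that case the eigenvalues of $S_U$ and $S_V$ lie in $[1/2,2\kappa]$, and \eqref{eq:lev} gives $|u_i|,|v_j|\le L/\sqrt2$.

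\subsection{Convergence of the algorithm. Proof of Theorem \ref{thm:upper}}

Give the tree $\mathbb T$ of $P2$ types, marks and quantizers according to the rules of Section \ref{sec:main}. An edge $e$ whose endpoints have indices $i$ and $j$ carries the bit $Q_e(M_{ij})$. We can then run the loop and the output step on $\mathbb T$.

\begin{lemma}\label{lem:local}
Let $\Phi$ be a function of the neighborhood of a row, including its indices, types, marks, quantizers and bits. Suppose that the radius of the neighborhood and $\sup|\Phi|$ are bounded independently of $n$. Then the average of $\Phi$ over the rows of $\Omega_1$ differs from $\E\Phi(\mathbb T)$ by a quantity that tends to zero in probability, uniformly in $\Phi$. The same holds for columns.
\end{lemma}

\begin{proof}
The neighborhood of a random vertex contains an edge of $\Omega_0$ with probability $o(1)$. By $P2$, the average therefore has mean $\E\Phi(\mathbb T)+o(1)$ and second moment $(\E\Phi(\mathbb T))^2+o(1)$. Apply Chebyshev's inequality.
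\end{proof}

On $\mathbb T$, the \emph{message of a non-root vertex} means its message to its parent. The update rules omit the edge to the recipient. This message is therefore a function of the subtree rooted at the vertex, and we have the following property.
\begin{itemize}
\item[$(\ast)$] Given the index, the type and the number of children of a vertex, its child edges with their subtrees are i.i.d. The index of a child is uniform, and is independent of the child's type and of the mark of the edge. Given the child's type, its index and its messages are jointly independent of the mark and the quantizer of that edge.
\end{itemize}
Given a factorization, write $u$ or $v$ for the factor vector attached to the index of a vertex. The rows of a given type are \emph{$(\delta,\beta)$-good} if the current message $x$ of a non-root row of that type satisfies $\PP(|x-u|>\delta)\le\beta$. The probability includes the choice of the index. The definition for columns is the same. We say that all vertices are $(\delta,\beta)$-good if this holds for every type on both sides.

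Let $\beta_0=\exp(-d^{1/25})$. The next three propositions describe the three kinds of steps. In each of them the factorization is assumed admissible. Their proofs are given in the following subsections.

\begin{proposition}\label{prop:refine}
Consider a refinement step of resolution $\Delta$ that updates the row leaders. Suppose that the row leaders are $(\delta,\beta)$-good and the column leaders are $(\delta',\beta)$-good, where $\delta,\delta'\le\Delta/(4\sqrt kL)$ and $\beta\le\omega$. Then there is a deterministic matrix $H$ with $\|H-I\|_2\le C\delta'$ such that, after the step, the row leaders are $(C\sqrt\omega\Delta,\beta+\beta_0)$-good for the factorization $(Hu_i,H^{-T}v_j)$. The symmetric statement holds for columns.
\end{proposition}

\begin{proposition}\label{prop:decode}
Suppose that, before the decoding step of stage $a$, the leaders are $(\omega\Delta_a,\omega)$-good and all vertices are $(\frac12\delta_{a-1}\log d,\beta)$-good. Then after the step all vertices are $(\delta_a,\beta+\beta_0)$-good.
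\end{proposition}

\begin{proposition}\label{prop:output}
Suppose that all vertices are $(\delta_W,\omega)$-good after stage $W$. Let $\hat x$ be the output at the root of $\mathbb T$, and let $u$ be the factor vector of the root. Then
\[
\E|\hat x-u|^2\le\exp(-pd/3+C\sqrt\omega\,d).
\]
The expected number of nodes evaluated by the search at the root is at most $\exp(C\sqrt\omega\,d)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We show by induction that after stage $a$ all vertices are $(\delta_a,\omega)$-good for some admissible factorization. By Lemma \ref{lem:init} they are initially $(\delta_0,C\omega^2)$-good. There are $W(2T+1)\le Cd$ steps, and each adds at most $\beta_0$ to the second parameter. That parameter therefore stays below $\omega$, and we track only the first one, the accuracy.

Suppose that the leaders have accuracy $\delta=2^{1-t}\delta_{a-1}$ before steps $2t-1$ and $2t$ of stage $a$. Both steps have resolution $\Delta=\delta\log d$. By Proposition \ref{prop:refine}, the first step changes the factorization by a matrix within $C\delta$ of $I$. In the new factorization the row leaders have accuracy $C\sqrt\omega\Delta$ and the column leaders have accuracy $C\delta$. Both are below $\Delta/(4\sqrt kL)$, so the proposition applies to the second step. That step changes the factorization by a matrix within $C\sqrt\omega\Delta$ of $I$, after which all leaders have accuracy
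\[
C\sqrt\omega\,\delta\log d\le\delta/2 .
\]

At the end of the refinement the leaders thus have accuracy
\[
2^{-T}\delta_{a-1}\le\omega e^{-6g/5}\delta_{a-1}=\omega\Delta_a,
\]
because $2\log2>6/5$. The norms $\|H-I\|_2$ in this stage sum to at most $C\delta_{a-1}$. Hence all vertices still have accuracy $C\delta_{a-1}$, and Proposition \ref{prop:decode} gives them accuracy $\delta_a$.

Up to any step, the norms $\|H-I\|_2$ sum to at most $C\sum_a\delta_a\le C\omega$. So $S_U$ and $S_V$ remain within $C\omega\le\sqrt\omega$ of $S$, and every factorization used is admissible. This completes the induction.

Let $U,V\in\R^{n\times k}$ be the final factorization, and let $\hat X,\hat Y$ have rows $\hat x_i,\hat y_j$. The output at a vertex depends only on its neighborhood of radius $Cd$. By Proposition \ref{prop:output} and Lemma \ref{lem:local}, w.h.p.
\[
\|\hat X-U\|_F^2+\|\hat Y-V\|_F^2\le n\exp(-pd/3+C\sqrt\omega\,d).
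\]
Also $\|M-\hat M\|_F\le\|U-\hat X\|_F\|V\|_F+\|\hat X\|_F\|V-\hat Y\|_F$. The error bound follows, since $\|V\|_F,\|\hat X\|_F\le C\sqrt n$, $\|M\|_F\ge n$ and $\sqrt\omega\,d=d^{47/48}$.

It remains to count operations. A quantizer evaluation involves at most $Cd$ digits, and a message update examines at most $e^{Cg}$ candidates. The squared degrees sum to at most $Cd^2n$ w.h.p., so the loop costs $ne^{Cg}$. The number of nodes evaluated in one output search is a local function bounded by $e^{Cd}$. By Proposition \ref{prop:output} and Lemma \ref{lem:local}, its sum over the vertices is at most $n\exp(C\sqrt\omega\,d)$ w.h.p. Each evaluation costs at most $d^C$ times one plus the degree of the vertex. Vertices of degree above $d^2$ carry at most $e^{-d^2}n$ edges w.h.p., so their contribution is negligible.
\end{proof}

\subsection{The refinement step. Proof of Proposition \ref{prop:refine}}

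Consider a non-root row leader with factor vector $u$ and message $x$. Each of its child edges belongs to $E$ with probability $\omega^3/(2Tw)\ge cd^{-7/8}$. Hence $|E|\ge cd^{1/8}$, except with probability $\exp(-cd^{1/8})$.

Condition on the index of the vertex, the marks of its child edges, the types of its children, and all data on the child edges outside $E$ and their subtrees. This determines $E$. It also determines $x$, since the edges of $E$ have not been used before. By $(\ast)$, the triples $(v_e,y_e,Q_e)$, $e\in E$, are i.i.d. Here $(v_e,y_e)$ has the law of the factor vector and message $(v,y)$ of a column leader, and $Q_e$ is independent of this pair.

Assume $|x-u|\le\delta$, and let $\chi$ be the indicator of $|y-v|\le\delta'$. When $\chi=1$, the residual
\[
\xi=u\cdot v-x\cdot y=(u-x)\cdot y+u\cdot(v-y)
\]
satisfies $|\xi|\le\Delta/2$. In that case \eqref{eq:kernel} gives
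\[
\E[r_e\mid v,y]=\frac\Delta2\Big[\Big(\frac12+\frac\xi\Delta\Big)-\Big(\frac12-\frac\xi\Delta\Big)\Big]=\xi .
\]
We always have $|r_e|\le\Delta$, and $\PP(\chi=0)\le\omega$. Therefore
\[
\Big|\E[r_ey_e]-\E[\chi\,yy^T](u-x)-\E[\chi\,y(v-y)^T]\,u\Big|\le C\omega\Delta .
\]
Since $\delta'\le\Delta\le\omega\log d$, admissibility gives $\|\E[\chi\,yy^T]-S\|_2\le C\sqrt\omega$. Define
\[
H=I+S^{-1}\E[\chi\,y(v-y)^T].
\]
This matrix does not depend on the vertex or on the conditioning. It satisfies $\|H-I\|_2\le C\delta'$ and
\[
\big|x+S^{-1}\E[r_ey_e]-Hu\big|\le C\sqrt\omega\Delta .
\]
If $|E|\ge cd^{1/8}$, Hoeffding's inequality puts the average of the vectors $r_ey_e$ within $\omega\Delta$ of its mean, except with probability $C\exp(-c\omega^2d^{1/8})=C\exp(-cd^{1/24})$. Finally $Hu\in\B$, so the projection in \eqref{eq:refine} does not increase the distance to $Hu$. The exceptional probabilities sum to at most $\beta+\beta_0$. \qed

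\subsection{Bounding the number of competing candidates. Proof of Propositions \ref{prop:decode} and \ref{prop:output}}

We treat rows, the case of columns being symmetric. Fix an admissible factorization, and let $c_j=v_j^TS_V^{-1}v_j/n$ be the leverage scores of the columns. Then $\sum_jc_j=k$, and $c_j\le1/(pn)$ by \eqref{eq:lev}. For $z\in\R^k$ define
\[
\phi(z,t)=\frac1n\#\{j:|z\cdot v_j|\ge t\},\qquad
F_\Delta(z)=\prod_{j=1}^n\Big(1+\frac{|z\cdot v_j|}{\Delta}\Big)^{-c_j}.
\]
We will bound the probability that a candidate $x$ competes with the correct one by a power of $F_\Delta(x-u)$. The first lemma shows that one power of $F_\Delta$ pays for the union bound over the candidates, and that two more pay for the squared error.

\begin{lemma}\label{lem:BL}
\begin{enumerate}[(a)]
\item $|z|F_\Delta(z)\le2\Delta$ for all $z\in\R^k$ and $\Delta>0$.
\item $\sum_{x\in\Gamma_a}F_{\Delta_a}(x-u)\le d^{C}$ for all $u\in\B$ and $a\in[W]$.
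\end{enumerate}
\end{lemma}

The second lemma compares the mismatch counts of two candidates.

\begin{lemma}\label{lem:compare}
Fix the index and the type of a row of $\mathbb T$, and let $u$ be its factor vector. Let $E_1,\dots,E_N$ be disjoint classes of its child edges, defined in terms of the mark of the edge and the type of the child. Suppose that each child edge lies in $E_l$ with probability $\pi$, for every $l$. Suppose also that the resolutions in $E_l$ lie in $[\Delta_l^-,\Delta_l^+]$, and that the child types occurring in $E_l$ are $(\omega\Delta_l^-,\omega)$-good. Let $x_l,x_l^\circ\in\B$ be fixed points with $|x_l^\circ-u|\le\sqrt k\,\omega\Delta_l^-$. Then for every $m\le N$,
\[
\PP\Big(\sum_{l\le m}D_{E_l}(x_l)\le\sum_{l\le N}D_{E_l}(x_l^\circ)\Big)
\le\exp\Big(-\frac{d\pi}2\sum_{l\le m}\phi(x_l-u,2\Delta_l^+)+C\sqrt\omega\,d\pi N\Big).
\]
\end{lemma}

We first deduce the two propositions, and then prove the lemmas.

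\begin{proof}[Proof of Proposition \ref{prop:decode}]
Fix the index and the type of the vertex. Let $x^\circ\in\Gamma_a$ be the center of a cube containing $u$. If the old message is within $\frac12\delta_{a-1}\log d$ of $u$, then $x^\circ$ is among the candidates, and every candidate is within $2\delta_{a-1}\log d$ of $u$. It therefore suffices to bound by $\beta_0$ the probability that $D_E(x)\le D_E(x^\circ)$ for some $x\in\Gamma_a$ with
\begin{equation}\label{eq:shell}
\delta_a<|x-u|\le2\delta_{a-1}\log d .
\end{equation}

Fix such an $x$ and put $z=x-u$. A child edge lies in $E$ with probability $\pi=(1-\omega^3)/(2W)$, and its child is then a leader. Since $d/(4W)=3g/(2p)$, Lemma \ref{lem:compare} with $N=m=1$ gives
\[
\PP\big(D_E(x)\le D_E(x^\circ)\big)\le\exp\Big(-\frac{3g}{2p}\,\phi(z,2\Delta_a)+C\sqrt\omega\,g\Big).
\]
We have $\delta_{a-1}/\Delta_a=e^{6g/5}$. So for every $j$,
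\[
\log\Big(1+\frac{|z\cdot v_j|}{\Delta_a}\Big)\le\frac{6g}5\,\mathbf 1\{|z\cdot v_j|\ge2\Delta_a\}+C\log d .
\]
Multiplying by $c_j$ and summing gives $-\log F_{\Delta_a}(z)\le\frac{6g}{5p}\phi(z,2\Delta_a)+C\log d$. The probability above is therefore at most $F_{\Delta_a}(z)^{5/4}e^{C\sqrt\omega g}$.

By \eqref{eq:shell} and Lemma \ref{lem:BL}(a), $F_{\Delta_a}(z)\le2e^{-g/5}$. By Lemma \ref{lem:BL}(b), the sum of these probabilities over $x$ is at most $2e^{-g/20}d^Ce^{C\sqrt\omega g}\le\beta_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:output}]
Put $G=wg=pd/(6w)$ and $\Lambda_l=\Delta_{lw}$, so that $\Lambda_l=e^{-G}\Lambda_{l-1}$. Fix the index and the type of the root, and let $x^\circ$ be a leaf whose cube contains $u$.

We apply Lemma \ref{lem:compare} to the classes $E_1,\dots,E_{w-1}$ of the output step. Here $\pi=(1-\omega^3)/w$, $\Delta_l^-=\Lambda_l$, $\Delta_l^+=\Lambda_{l-1}$, and the points $x^\circ_l$ are the ancestors of $x^\circ$. The messages are accurate enough, because $\delta_W\le\omega\Lambda_{w-1}$.

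Let $x\in\Gamma_{mw}$ be any node and put $z=x-u$. For $l\le m$ and all $j$ we have $|(x^{(l)}-x)\cdot v_j|\le\Lambda_{l-1}$. Hence $\phi(x^{(l)}-u,2\Lambda_{l-1})\ge\phi(z,3\Lambda_{l-1})$. Since $d/(2w)=3G/p$, the lemma gives
\begin{equation}\label{eq:cost1}
\PP\big(\mathrm{cost}(x)\le\mathrm{cost}(x^\circ)\big)\le\exp\Big(-\frac{3G}p\sum_{l=1}^m\phi(z,3\Lambda_{l-1})+C\sqrt\omega\,d\Big).
\end{equation}

Let $h_j$ be the number of $l\in[m]$ with $|z\cdot v_j|\ge3\Lambda_{l-1}$. If $h_j<m$, then $|z\cdot v_j|<3\Lambda_{m-h_j-1}$. If $h_j=m$, we use $|z\cdot v_j|\le C$ and $\Lambda_0\ge e^{-G}$. In both cases $\log(1+|z\cdot v_j|/\Lambda_m)\le(h_j+2)G$. Multiplying by $c_j$ and summing gives
\[
-\log F_{\Lambda_m}(z)\le\frac Gp\sum_{l=1}^m\phi(z,3\Lambda_{l-1})+2kG .
\]
Since $G\le\sqrt\omega\,d$, inequality \eqref{eq:cost1} becomes
\begin{equation}\label{eq:cost2}
\PP\big(\mathrm{cost}(x)\le\mathrm{cost}(x^\circ)\big)\le F_{\Lambda_m}(x-u)^3\,e^{C\sqrt\omega d}.
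\end{equation}

Costs do not decrease along a path of the search tree. So the leaf $\hat x$, and every expanded node, has cost at most $\mathrm{cost}(x^\circ)$. By \eqref{eq:cost2} and both parts of Lemma \ref{lem:BL},
\[
\E|\hat x-u|^2\le e^{C\sqrt\omega d}\sum_{x\in\Gamma_{(w-1)w}}|x-u|^2F_{\Lambda_{w-1}}(x-u)^3\le4\Lambda_{w-1}^2\,d^Ce^{C\sqrt\omega d}.
\]
This proves the first claim, because $\Lambda_{w-1}\le e^{-pd/6+G}$.

For the second claim use $F^3\le F$ in \eqref{eq:cost2}. The expected number of expanded nodes is then at most $wd^Ce^{C\sqrt\omega d}$, and each has at most $e^{CG}$ children.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:BL}}

We use the geometric form of the Brascamp--Lieb inequality.

\begin{theorem}[Ball \cite{Ball}]\label{thm:ball}
Let $\theta_j\in\R^k$ be finitely many unit vectors, and let $c_j>0$ satisfy $\sum_jc_j\theta_j\theta_j^T=I$. Then for all nonnegative integrable functions $f_j$ on $\R$,
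\[
\int_{\R^k}\prod_jf_j(z\cdot\theta_j)^{c_j}\,dz\le\prod_j\Big(\int_\R f_j\Big)^{c_j}.
\]
\end{theorem}

Put $\bar v_j=S_V^{-1/2}v_j$ and $\bar z=S_V^{1/2}z$. Then $z\cdot v_j=\bar z\cdot\bar v_j$, $c_j=|\bar v_j|^2/n$ and $\frac1n\sum_j\bar v_j\bar v_j^T=I$. Columns with $v_j=0$ contribute nothing and are omitted.

For (a), let $z\ne0$ and $\alpha_j=(z\cdot v_j)^2/(n|\bar z|^2)$. Then $\alpha_j\le c_j$ and $\sum_j\alpha_j=1$. The inequality of arithmetic and geometric means and the Cauchy--Schwarz inequality give
\[
F_\Delta(z)\le\prod_{j:\,\alpha_j>0}\Big(\frac{\Delta}{|z\cdot v_j|}\Big)^{\alpha_j}
\le\frac{\Delta}{|\bar z|^2}\cdot\frac1n\sum_j|z\cdot v_j|\le\frac\Delta{|\bar z|}\le\frac{2\Delta}{|z|}.
\]

For (b), write $\Delta=\Delta_a$. Choose a constant $C_1$ such that $|\bar z|\le C_1$ for all $z\in\B-u$. Apply Theorem \ref{thm:ball} in the variable $\bar z$, with
\[
\theta_j=\frac{\bar v_j}{|\bar v_j|},\qquad f_j(t)=\frac{\mathbf 1\{|t|\le C_1\}}{1+|t||\bar v_j|/\Delta}.
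\]
Since $|\bar v_j|\le p^{-1/2}$, we have $\int f_j\le C\Delta\log(1/\Delta)/|\bar v_j|$. Also $\prod_j|\bar v_j|^{-c_j}\le e$, because $t^2\log(1/t)\le1$ for $t>0$. The Jacobian of the change of variable is bounded, so
\[
\int_{\B}F_\Delta(x-u)\,dx\le\big(C\Delta\log(1/\Delta)\big)^k .
\]
If $x'$ lies in the cube with center $x\in\Gamma_a$, then $|(x'-x)\cdot v_j|\le\Delta$ for all $j$. Hence $F_\Delta(x-u)\le2^kF_\Delta(x'-u)$. Each cube has volume at least $(\omega\Delta/2)^k$. The sum in (b) is therefore at most $(C\omega^{-1}\log(1/\Delta))^k\le d^C$. \qed

\subsubsection{Proof of Lemma \ref{lem:compare}}

Let $e\in E_l$ have resolution $\Delta$, and let $v$ and $y$ be the factor vector and the message of its child. Except with probability $\omega$ we have $|y-v|\le\omega\Delta_l^-$. In that case $|x_l^\circ\cdot y-u\cdot v|\le C\omega\Delta$. If in addition $|(x_l-u)\cdot v|\ge2\Delta_l^+$, then $|x_l\cdot y-u\cdot v|\ge\Delta$. By \eqref{eq:kernel} and $(\ast)$, the point $x^\circ_l$ has a mismatch on $e$ with probability at most $C\omega$. The point $x_l$ has one with probability at least $\frac12(\phi(x_l-u,2\Delta_l^+)-\omega)$.

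For any child edge $e$, let $I_e,I_e^\circ\in\{0,1\}$ be its contributions to the left and right sums in the lemma. Put $\zeta=\sqrt\omega$ and $Z_e=\zeta^{I_e-I_e^\circ}$. Checking the four cases gives $Z_e\le1-(1-\zeta)I_e+I_e^\circ/\zeta$. Thus
\[
\E Z_e-1\le-\frac\pi2\sum_{l\le m}\phi(x_l-u,2\Delta_l^+)+C\sqrt\omega\,\pi N .
\]
By Markov's inequality, the probability in the lemma is at most $\E\prod_eZ_e$. The $Z_e$ are i.i.d. In both graph models this expectation is therefore at most $\exp(d'(\E Z_e-1))$, where $d'\in\{d-1,d\}$ is the mean number of children. Replacing $d'$ by $d$ costs at most $\pi N$ in the exponent, which is absorbed by the error term. \qed

\section{Lower Bounds. Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We construct matrices for which each row has to transmit one number through an erasure channel. Part (a) will then follow from the next lemma, which is proved in Appendix \ref{ap:scalar}.

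\begin{lemma}\label{lem:scalar}
Let $K\ge3$, let $f:[K]\to\{-1,1\}^m$, and let $x$ be uniform on $[K]$. Erase each coordinate of $f(x)$ independently with probability $\rho\in(0,1)$. Suppose that $x$ can be estimated from the surviving coordinates and their positions with mean squared error at most $1$. Then
\[
m\log(1/\rho)\ge6\log K-2\log\log K-C .
\]
\end{lemma}

Fix $q\in(p,1/k)$, which is possible since $\mu_0>1$. In this section constants may also depend on $q$. Divide the rows into $k$ blocks whose sizes differ by at most one. Assign each column independently to each of the $k$ blocks with probability $q$, and to no block with probability $1-kq$. Let $\mathcal I$ be a short dyadic interval containing $\sqrt{\kappa k/q}$. For $\theta\in\mathcal I^n$ put
\[
M_{ij}=\begin{cases}\theta_i&\text{if row $i$ and column $j$ are in the same block,}\\0&\text{otherwise.}\end{cases}
\]
W.h.p.\ every block has $(q+o(1))n$ columns. The nonzero rows of $V^*$ then have squared norm $(1+o(1))/(qn)<\mu_0k/n$. The rows of $U^*$ have squared norm $k/n$, and the singular values equal $\sqrt\kappa\,n$, up to factors that are arbitrarily close to $1$ when $\mathcal I$ is short and $n$ is large. So we can fix $\mathcal I$ such that w.h.p.\ $M\in\mathcal M_n$ for all $\theta\in\mathcal I^n$.

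Let the $\theta_i$ be i.i.d., and consider an $\epsilon$-accurate scheme. Let $\hat\theta_i$ be the average of $\hat M_{ij}$ over the columns in the block of $i$, projected onto $\mathcal I$. W.h.p.\ we have $\sum_i(\hat\theta_i-\theta_i)^2\le2\|\hat M-M\|_F^2/(qn)\le C\epsilon^2n$. The errors are bounded, so for all large $n$
\begin{equation}\label{eq:mse}
\frac1n\sum_i\E(\hat\theta_i-\theta_i)^2\le C\epsilon^2 .
\end{equation}

Now reveal the column blocks, all the randomness of the scheme, and all $\theta_{i'}$ with $i'\ne i$. This can only lower the optimal mean squared error for $\theta_i$. The only data that depend on $\theta_i$ are the bits $Q_{ij}(\theta_i)$ for sampled columns $j$ in the block of $i$. They are the output of an erasure channel, in one of two ways.
\begin{itemize}
\item For an arbitrary scheme, condition on $\Omega$ and the quantizers. Let $m_i$ be the number of samples in row $i$. Then $m_i$ bits are sent, and each is erased independently with probability $\rho=1-q$.
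\item For a uniform scheme of degree $d$, condition on the quantizers only. Then $n$ bits are sent, and $\rho=1-q(d+o(1))/n$. In particular $n\log(1/\rho)\to qd$.
\end{itemize}

For (a), fix $\eta\in(0,1)$. Let $\theta_i$ be uniform on $K=\lfloor c\sqrt\eta/\epsilon\rfloor$ points of $\mathcal I$ with spacing $|\mathcal I|/K$. Let $R_i$ be the optimal mean squared error for row $i$ under the conditioning above, in units of the squared spacing. For small $c$, inequality \eqref{eq:mse} gives $\frac1n\sum_i\E R_i\le\eta$. The expected number of rows with $R_i\le1$ is thus at least $(1-\eta)n$, and Lemma \ref{lem:scalar} applies to each of them. For an arbitrary scheme this gives
\[
\frac{\E|\Omega|}n\log\frac1{1-q}\ge(1-\eta)(6\log K-2\log\log K-C).
\]
For a uniform scheme it gives $qd\ge6\log K-2\log\log K-C$. Divide by $\log(1/\epsilon)$ and let $\epsilon\to0$. Then let $\eta\to0$ and $q\to p$.

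For (b) and (c), let $\theta_i$ be uniform on $\mathcal I$. If all samples of row $i$ are erased, its mean squared error is at least $|\mathcal I|^2/12$, even when entries are observed exactly. By \eqref{eq:mse} and Jensen's inequality, $(1-q)^{\E|\Omega|/n}\le C\epsilon^2$. For a uniform scheme we get $e^{-qd}\le C\epsilon^2$. This proves (b).

The $m_i$ thresholds of row $i$ cut $\mathcal I$ into at most $m_i+1$ intervals. They leave a mean squared error of at least $c/(m_i+1)^2$. Jensen's inequality and \eqref{eq:mse} give the first claim of (c).

For the second claim, let $|\mathcal I|=2^{-t_0}$. The binary digits of $\theta_i$ in positions $t>t_0$ are independent and uniform. An unseen digit in position $t$ contributes $4^{-t-1}$ to the mean squared error. Let $n\bar m_t$ be the expected number of samples that read position $t$. As in (b), we get $4^{-t-1}(1-q)^{\bar m_t}\le C\epsilon^2$. Hence $\bar m_t\ge c\log(1/\epsilon)$ for $t_0<t\le\frac12\log_2(1/\epsilon)$. Summing over $t$ completes the proof. \qed

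\section{Conclusions and Open Questions}\label{sec:open}

For approximate completion under uniform sampling, one bit per entry costs asymptotically at most a factor of three in the number of samples. Several questions remain.

When the sampling pattern may be designed, we have located the constant only between $6/\log\frac1{1-p}$ and $6/p$. The gap is less than $6$, and we do not know whether a regular graph attains the optimum. It would also be interesting to find the constant when a fixed number $b\ge2$ of bits is read from each entry.

Our decoder searches grids, and this causes the factor $\epsilon^{-o_\epsilon(1)}$ in its running time. We do not know whether the optimal number of bits can be decoded with a factor polylogarithmic in $1/\epsilon$. Finally, the leading term does not depend on $\kappa$, which suggests that the lower bound on the singular values may be unnecessary. Our initialization and refinement steps both use it.

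\begin{thebibliography}{99}\small
\bibitem{Ball} K. Ball. Volumes of sections of cubes and related problems. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376, Springer, 1989.
\bibitem{BFNPW} R. Baraniuk, S. Foucart, D. Needell, Y. Plan and M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. \emph{IEEE Trans. Inform. Theory} 63, 2017.
\bibitem{Bou11} P. Boufounos. Hierarchical distributed scalar quantization. \emph{SampTA}, 2011.
\bibitem{Bou12} P. Boufounos. Universal rate-efficient scalar quantization. \emph{IEEE Trans. Inform. Theory} 58, 2012. arXiv:1009.3145.
\bibitem{CZ} T. Cai and W.-X. Zhou. A max-norm constrained minimization approach to 1-bit matrix completion. \emph{J. Mach. Learn. Res.} 14, 2013.
\bibitem{CT} E. Cand\`es and T. Tao. The power of convex relaxation: near-optimal matrix completion. \emph{IEEE Trans. Inform. Theory} 56, 2010.
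\bibitem{CWNW} J. Chen, C.-L. Wang, M. Ng and D. Wang. High dimensional statistical estimation under uniformly dithered one-bit quantization. arXiv:2202.13157.
\bibitem{DPBW} M. Davenport, Y. Plan, E. van den Berg and M. Wootters. 1-bit matrix completion. \emph{Inf. Inference} 3, 2014.
\bibitem{dC} D. de Caen. A lower bound on the probability of a union. \emph{Discrete Math.} 169, 1997.
\bibitem{EYS} A. Eamaz, F. Yeganegi and M. Soltanalian. Matrix completion from one-bit dither samples. arXiv:2310.03224.
\bibitem{FO} U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} 27, 2005.
\bibitem{FL} S. Foucart and R. Lynch. Recovering low-rank matrices from binary measurements. \emph{Inverse Probl. Imaging} 13, 2019.
\bibitem{GLZ} D. Gamarnik, Q. Li and H. Zhang. Matrix completion from $O(n)$ samples in linear time. \emph{COLT}, 2017. arXiv:1702.02267.
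\bibitem{GM} D. Gamarnik and S. Misra. A note on alternating minimization algorithm for the matrix completion problem. \emph{IEEE Signal Process. Lett.} 23, 2016.
\bibitem{Har1} E. Hariri. Optimal matrix completion. arXiv:2611.40571.
\bibitem{Har2} E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.
\bibitem{JNS} P. Jain, P. Netrapalli and S. Sanghavi. Low-rank matrix completion using alternating minimization. \emph{STOC}, 2013.
\bibitem{Jel} F. Jelinek. Fast sequential decoding algorithm using a stack. \emph{IBM J. Res. Develop.} 13, 1969.
\bibitem{KMO} R. Keshavan, A. Montanari and S. Oh. Matrix completion from a few entries. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem{KLMS} O. Klopp, J. Lafond, \'E. Moulines and J. Salmon. Adaptive multinomial matrix completion. \emph{Electron. J. Stat.} 9, 2015.
\bibitem{LLV} C. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51, 2017.
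\bibitem{Mer} N. Merhav. Exponential error bounds on parameter modulation--estimation for discrete memoryless channels. \emph{IEEE Trans. Inform. Theory} 60, 2014. arXiv:1212.4649.
\bibitem{Puder} D. Puder. Expansion of random graphs: new proofs, new results. \emph{Invent. Math.} 201, 2015.
\bibitem{RU} T. Richardson and R. Urbanke. The capacity of low-density parity-check codes under message-passing decoding. \emph{IEEE Trans. Inform. Theory} 47, 2001.
\bibitem{WZ} A. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. \emph{IEEE Trans. Inform. Theory} 22, 1976.
\bibitem{Yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:init}}\label{ap:init}

The bound on $|\Omega_0|$ is immediate. Let $G_0$ be the biadjacency matrix of the trimmed graph, and let $\circ$ denote the entrywise product. Then
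\[
A=\frac n{d_0}(G_0\circ M+Z),\qquad Z_{ij}=(G_0)_{ij}(L^2b_{ij}-M_{ij}).
\]
The matrix $M$ is a sum of $k$ matrices $xy^T$ with $\|x\|_\infty,\|y\|_\infty\le C$. So $P1$ gives w.h.p.
\[
\Big\|\frac n{d_0}G_0\circ M-M\Big\|_2=\frac n{d_0}\Big\|\Big(G_0-\frac{d_0}nJ\Big)\circ M\Big\|_2\le\frac{Cn}{\sqrt{d_0}} .
\]

Since $|M_{ij}|\le\kappa/p\le L^2$, the entries of $Z$ are independent, centered and bounded given $G_0$. At most $2d_0n$ of them are nonzero. By Hoeffding's inequality and a union bound over $4^n$ pairs of sign vectors, w.h.p.
\[
|x^TZy|\le Cn\sqrt{d_0}\,\|x\|_\infty\|y\|_\infty\qquad\text{for all }x,y\in\R^n .
\]
Let $x,y$ be unit vectors and $K=d_0^{1/6}$. Write $x=x'+x''$, where $x'$ keeps the coordinates of absolute value at most $K/\sqrt n$, and split $y$ in the same way. Then $|x'^TZy'|\le CK^2\sqrt{d_0}$. Moreover $\|x''\|_1\le\sqrt n/K$ and $|Z_{ij}|\le C(G_0)_{ij}$. So $P1$ gives
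\[
|x''^TZy|\le C\Big(\frac{d_0}n\|x''\|_1\|y\|_1+\sqrt{d_0}\Big)\le\frac{Cd_0}K .
\]
The same bound holds for $|x'^TZy''|$. Hence $\|Z\|_2\le Cd_0^{5/6}$, and
\begin{equation}\label{eq:AM}
\|A-M\|_2\le Cnd_0^{-1/6}\le Cn\omega^2 .
\end{equation}
The claim about the eigenvalues of $S$ follows from Weyl's inequality.

Put $X=\hat U\hat\Sigma^{1/2}=A\hat V\hat\Sigma^{-1/2}$ and $Y=\hat V\hat\Sigma^{1/2}=A^T\hat U\hat\Sigma^{-1/2}$. By \eqref{eq:AM}, the matrix $B=\hat\Sigma^{-1/2}\hat U^TM\hat V\hat\Sigma^{-1/2}$ is within $C\omega^2$ of $I$. Define
\[
U=M\hat V\hat\Sigma^{-1/2}B^{-1},\qquad V=M^T\hat U\hat\Sigma^{-1/2}.
\]
Since $M$ has rank $k$, we have $UV^T=M\hat V(\hat U^TM\hat V)^{-1}\hat U^TM=M$. By \eqref{eq:AM} again, $\|U-X\|_F$ and $\|V-Y\|_F$ are at most $C\omega^2\sqrt n$.

As $X^TX=Y^TY=nS$, the bounds on $S_U$ and $S_V$ follow. By Markov's inequality, at most $C\omega^2n$ rows of $U-X$ and $V-Y$ have norm above $\omega$. By \eqref{eq:lev} the factor vectors lie in $\B$, so projection onto $\B$ does not increase these errors. \qed

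\section{Proof of Lemma \ref{lem:scalar}}\label{ap:scalar}

The proof combines a second moment argument in the style of de Caen \cite{dC} with Plotkin's averaging of Hamming distances.

Take the optimal estimator, and let $R(x)$ be its mean squared error given $x$. The set $\mathcal G=\{x:R(x)\le2\}$ has at least $K/2$ elements. All sums below run over $\mathcal G$. Let $h(x,y)$ be the Hamming distance between $f(x)$ and $f(y)$, and put $\psi_{xy}=\rho^{h(x,y)/2}$.

Use one random erasure pattern for all inputs. Write $x\sim y$ if $f(x)$ and $f(y)$ agree on the surviving coordinates, and let $\mathcal C_x\subseteq\mathcal G$ be the class of $x$. A coordinate in which three binary words are not all equal contributes to exactly two of their three distances. Therefore
\begin{equation}\label{eq:triple}
\PP(x\sim y)=\psi_{xy}^2,\qquad\PP(x\sim y\sim z)=\psi_{xy}\psi_{yz}\psi_{zx}.
\end{equation}
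Equivalent points receive the same estimate. Hence $4\ge R(x)+R(y)\ge\psi_{xy}^2(x-y)^2/2$, so $\psi_{xy}\le3/|x-y|$ for $x\ne y$. It follows that
\begin{equation}\label{eq:rowsum}
\sum_y\psi_{xy}\le C\log K\qquad\text{for every }x\in\mathcal G .
\end{equation}

For a class $\mathcal C$ and any real $t$ we have $\sum_{x\in\mathcal C}(x-t)^2\ge\frac1{2|\mathcal C|}\sum_{x,y\in\mathcal C}(x-y)^2$. Put $s_{xy}=\sum_z\psi_{xz}\psi_{zy}$. By \eqref{eq:triple}, $\E[\,|\mathcal C_x|\mid x\sim y\,]=s_{xy}/\psi_{xy}$. Jensen's inequality now gives
\[
2K\ge2\sum_xR(x)\ge\sum_{x,y}(x-y)^2\,\E\frac{\mathbf 1\{x\sim y\}}{|\mathcal C_x|}\ge\sum_{x,y}\frac{(x-y)^2\psi_{xy}^3}{s_{xy}} .
\]
Let $N=\sum_{x,y}|x-y|\psi_{xy}$. The triangle inequality and \eqref{eq:rowsum} give $\sum_{x,y}|x-y|s_{xy}\le CN\log K$. By H\"older's inequality,
\[
N^3\le\Big(\sum_{x,y}\frac{(x-y)^2\psi_{xy}^3}{s_{xy}}\Big)\Big(\sum_{x,y}|x-y|s_{xy}\Big)\Big(\sum_{x,y}1\Big)\le CK^3N\log K .
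\]
Together with \eqref{eq:rowsum}, this yields
\begin{equation}\label{eq:Nupper}
\sum_{x,y}(|x-y|+1)\psi_{xy}\le CK^{3/2}\sqrt{\log K}.
\end{equation}

We now bound the same sum from below. Each coordinate separates at most half of the ordered pairs in $\mathcal G^2$. So the average of $h(x,y)$ is at most $m/2$, and the geometric mean of $\psi_{xy}$ is at least $\rho^{m/4}$. For fixed $x$, the $j$-th smallest value of $|x-y|+1$ is at least $j/2$. So the geometric mean of $|x-y|+1$ is at least $|\mathcal G|/(2e)$. By the inequality of arithmetic and geometric means, the left side of \eqref{eq:Nupper} is at least $cK^3\rho^{m/4}$. Thus $\rho^{m/4}\le CK^{-3/2}\sqrt{\log K}$, and taking logarithms proves the lemma. \qed

\end{document}
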